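\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Stabilizer entropy and the number of Pauli observables needed for local contraction of Riemannian gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsu, Kuo, Yu, Cai and Hsieh proved that Riemannian gradient descent (RGD) recovers a state of rank $r$, dimension $d$ and condition number $\kappa$ from $O(\kappa^2r^2d\log^6d)$ random Pauli observables, with a contracting factor that does not depend on the state. We ask how few observables still give a constant contracting factor. We fix the state and consider worst-case starting points in a small neighborhood of it. The answer depends on the stabilizer R\'enyi entropy $M$ of its support. Order $rd\log d$ observables are necessary whenever $M$ is bounded, and $O(rd\log d/(1+M))$ always suffice. For the Hadamard state with $T$ gates applied to $t$ of its qubits, the exact order is $d\log d/(1+t)$. Once $M\ge C\log\log d$, local linear convergence, possibly with a factor close to one, holds with $(2+\varepsilon)rd$ observables, which is essentially the number of parameters. Pure states of this kind can also be recovered from $O(d\log\log d)$ exact expectation values, using a warm start computed on separate batches. For stabilizer states every method needs order $d\log d$.
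\end{abstract}

\section{Introduction}

A density matrix of rank $r$ on $n$ qubits has about $2rd$ real parameters, where $d=2^n$. Compressed sensing tomography estimates it from the expectation values of $m\ll d^2$ random Pauli observables. Hsu, Kuo, Yu, Cai and Hsieh \cite{HKYCH} solve the resulting least squares problem by RGD. For $m\ge C\kappa^2r^2d\log^6d$ and a small enough noise level $\lambda$, they prove
\[
\|X_k-\rho\|_F\le\bar\gamma^k\|X_0-\rho\|_F+C\sqrt r\lambda
\]
with a universal contracting factor $\bar\gamma<1$. This factor is the source of their advantage over factored gradient descent.

We study how far $m$ can be lowered before the constant factor is lost. The one-step estimate in \cite{HKYCH} holds at every rank $r$ point near $\rho$. It therefore bounds the \emph{local contracting factor} $\Gamma$, the worst rate over nearby starting points (Definition~\ref{def}). We show that $\Gamma$ ceases to be universal below $rd\log d$ observables. It remains independent of $\kappa$, but it depends on the nonstabilizerness, or magic, of the state. More magic helps, and the Hadamard and GHZ states used as benchmarks in \cite{HKYCH} are worst cases.

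Section~\ref{S:pre} contains the definitions and two lemmas, which are proved in the Appendix. Section~\ref{S:main} states and proves the main results. Section~\ref{S:ex} gives examples, and Section~\ref{S:con} concludes.

\subsection{Overview of the main results}

Throughout, $\rho$ is fixed before the observables are drawn, and its rank is known. Let $M$ be the stabilizer R\'enyi entropy and $\nu\ge M$ the stabilizer nullity of the support of $\rho$; see Eq.~\eqref{magic}. Both vanish for stabilizer states. Fix $\bar\gamma\in(0,1)$, and let $m^*(\rho)$ be the least $m$ for which $\Gamma\le\bar\gamma$ with probability at least $1/2$.

\begin{theorem}[Simplified]\label{T:simple}
There are $c,C>0$, depending only on $\bar\gamma$, such that for large $d$ every state $\rho$ of rank $r$ satisfies
\[
c\,rd\ln d\cdot\max\Big\{\frac1{1+\nu},\ \frac{2^{-M}}{1+M}\Big\}\ \le\ m^*(\rho)\ \le\ C\,\frac{rd\ln d}{1+M}.
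\]
In particular, along a sequence of states, $m^*=o(rd\ln d)$ if and only if $M\to\infty$.
\end{theorem}

The bounds match whenever $\nu=O(1+M)$. For the Hadamard state with $T$ gates on $t$ qubits they give
\[
m^*=\Theta\Big(\frac{d\ln d}{1+t}\Big),\qquad 0\le t\le n .
\]
If the rate may approach one, fewer observables suffice. For $M\ge C\log n$ we obtain $\Gamma<1$ from $(2+\varepsilon)rd$ observables (Corollary~\ref{C:count}). For pure states in this range and exact data, we also remove the need for a given starting point, at a total cost of $O(d\log\log d)$ observables (Corollary~\ref{C:global}).

\subsection{Technical contribution}

The factor $\Gamma$ is determined by the extreme eigenvalues of the sampled Hessian on the tangent space at $\rho$.
\begin{itemize}
\item The lower bound in Theorem~\ref{T:simple} comes from the \emph{largest} eigenvalue. When the state has little magic, many different Pauli observables probe strongly overlapping tangent directions, and some direction is sampled far too often. This can happen even when the smallest eigenvalue is bounded below.
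\item For the upper bound, the entropy $M$ gives a very weak fourth moment estimate, which allows the kurtosis to be almost as large as the dimension. Lemma~\ref{L:rm} shows that such an estimate still divides the logarithm in the matrix Chernoff bound by $M$. Its main step is to prove that the Marchenko--Pastur law survives an exponential tilt toward the extreme eigenvalues.
\end{itemize}

\subsection{Related work}

Gross \cite{Gross} proved that $O(rd\log d)$ Pauli observables give an approximate isometry on the tangent space of a fixed state and allow recovery by trace norm minimization. He also showed that a pure stabilizer state cannot be identified from fewer than order $d\log d$ observables. This is the closest earlier work. Theorem~\ref{T:lower}(b) adapts his stabilizer coupon collector argument. To our knowledge, neither the characterization of the states that need the logarithm for contraction nor the order $d\log d/t$ was known.

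Liu \cite{Liu} proved the restricted isometry property (RIP) from $O(rd\log^6d)$ observables. It underlies \cite{HKYCH} and recent Riemannian methods for tomography \cite{CHY}. The RIP analysis of RGD, including the tangent space estimates that we use, is due to Wei, Cai, Chan and Leung \cite{Wei}. Non-convex guarantees with $O(\kappa^2rd)$ measurements are known for Gaussian sensing \cite{SZ,WCXY}.

For bounded isotropic vectors, the general covariance bound carries a logarithm \cite{Rudelson,Tropp}. It can be removed under tail conditions on projections \cite{SV,CT}, which also yield the Bai--Yin limits \cite{BY}. These conditions fail here: for the product of $n$ magic qubits, one marginal is nonzero only with probability $(3/4)^n$. The inequalities of Brailovskaya and van Handel \cite{BvH} remove the logarithm when the summands are much smaller than their sum. This holds for our initializer but not for the Hessian. Related questions for random subsets of frames are studied in \cite{HZG,Kunisky}.

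\section{Preliminary}\label{S:pre}

\subsection{Notations}

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Label the Pauli observables $W_a$ by $a\in\mathbb F_2^{2n}$, so that $W_aW_b$ is a phase times $W_{a+b}$. For independent uniform labels $a_1,\dots,a_m$, put $S_i=W_{a_i}$ and
\[
\A(X)_i=\sqrt{d/m}\,\Tr(S_iX),\qquad y=\A(\rho)+z,\qquad\lambda=\|\A^\dagger(z)\|.
\]
Let $P$ be the projection onto the range of $\rho$, and let $\sigma_r$ be the least nonzero eigenvalue of $\rho$. Put $p(a)=(\Tr(W_aP)/r)^2\in[0,1]$, so that $\sum_ap(a)=d/r$. Define
\begin{equation}\label{magic}
2^{-M}=\xi=\frac rd\sum_ap(a)^2,\qquad G=\{a:p(a)=1\},\qquad 2^{-\nu}=\frac rd|G|.
\end{equation}
Then $0\le M\le\nu\le\log_2(d/r)$. The number $M$ is the stabilizer $2$-R\'enyi entropy of $P/r$, introduced by Leone, Oliviero and Hamma \cite{LOH}. For pure states, $\nu$ is the stabilizer nullity of \cite{BCHK}.

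A Poisson variable with integer mean $m$ has median $m$. Hence an event that is monotone under adding samples is at most twice as likely with $m$ samples as with a Poisson$(m)$ number of samples. We call this comparison \emph{Poissonization}.

\subsection{The algorithm and its local contracting factor}

For Hermitian $X$ of rank $r$, let $P_X$ project onto its range, and put $P_X^\perp=I-P_X$. The tangent space $T_X$ consists of the Hermitian $Y$ with $P_X^\perp YP_X^\perp=0$, and $\mathcal P_{T_X}$ is the orthogonal projection onto it. With $\mathcal H_r$ denoting best rank $r$ approximation, the RGD step of \cite{HKYCH} is
\[
V_k=\mathcal P_{T_{X_k}}\A^\dagger(y-\A(X_k)),\qquad
X_{k+1}=\mathcal H_r\Big(X_k+\frac{\|V_k\|_F^2}{\|\A(V_k)\|_2^2}V_k\Big).
\]
If $V_k=0$, we set $X_{k+1}=X_k$.

\begin{definition}\label{def}
The local contracting factor $\Gamma=\Gamma(\rho,\A)$ is the infimum of the $\gamma\in(0,1)$ with the following property. There is a $C'$, which may depend on $\rho,\A,\gamma$, such that
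\[
\|X_k-\rho\|_F\le C'\big(\gamma^k\|X_0-\rho\|_F+\lambda\big)\quad\text{for all }k
\]
whenever $X_0$ is Hermitian of rank $r$ and $\|X_0-\rho\|_F+\lambda$ is small enough. If there is no such $\gamma$, we set $\Gamma=1$.
\end{definition}

Write $T=T_\rho$, and let $L_-\le L_+$ be the extreme eigenvalues of $\mathcal P_T\A^\dagger\A\mathcal P_T$ on $T$. Since
\begin{equation}\label{norm}
\|\mathcal P_T(W_a)\|_F^2=2r-\|PW_aP\|_F^2\in[r,2r],
\end{equation}
this operator has trace between $rd$ and $2rd$. As $\dim T=2rd-r^2\ge rd$, we always have $L_+>0$ and $L_-\le2$.

The first lemma transfers the classical rate of steepest descent \cite{Akaike} to RGD.

\begin{lemma}\label{L:local}
We have $\Gamma=(L_+-L_-)/(L_++L_-)$. Moreover, suppose that $\Gamma<\gamma<1$ and that $\|\A(Y)\|_2^2\le K\|Y\|_F^2$ for all Hermitian $Y$ of rank at most $2r$. Put
\[
B_k=\sqrt{L_+/L_-}\;\gamma^k\|X_0-\rho\|_F+\frac{\sqrt r\lambda}{L_-(1-\gamma)} .
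\]
If $B_0\le c(\gamma-\Gamma)\sigma_r\sqrt{L_-/K}$, then $\|X_k-\rho\|_F\le10B_k$ for all $k$.
\end{lemma}

For $m\ge rd$ one may take $K=O(\log^6d)$ with probability $0.99$. Indeed, extend the sample to size $m'=\max\{m,\lceil Crd\log^6d\rceil\}$. By \cite{Liu}, the extended map has RIP constant $\delta_{2r}\le1/2$ with that probability, so $K=2m'/m$ works.

\subsection{Sample covariance under a weak fourth moment bound}

Every isotropic unit vector satisfies the moment condition below with $\eta=1$. The lemma asks only for a small constant, and the bounds improve as $\eta$ decreases.

\begin{lemma}\label{L:rm}
There is an absolute $\eta_0>0$ with the following property. Let $x$ be a finitely supported random unit vector in $\mathbb R^D$ such that $\E xx^\top=I/D$ and
\[
D\,\E\langle x,v\rangle^4\le\eta\le\eta_0\quad\text{for all unit vectors }v.
\]
Let $x_1,\dots,x_m$ be independent copies, where $q=D/m<1$, and put $\epsilon=\eta^{1/256}$. With probability at least $1-4/D$, the spectrum of $H=q\sum_ix_ix_i^\top$ lies in
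\[
\Big[(1-\sqrt q)^2-2\epsilon-3\epsilon q\ln D,\ \ (1+\sqrt q)^2+2\epsilon+\frac{32\,q\ln D}{\ln(1/\eta)}\Big].
\]
\end{lemma}

\section{The number of observables needed by Riemannian gradient descent}\label{S:main}

\subsection{The main theorems}

\begin{theorem}[Lower bound]\label{T:lower}
Let $\rho$ have rank $r$.

(a) Let $\varepsilon,\tau\in(0,1]$ and $\phi=\frac rd\,|\{a:p(a)\ge\tau\}|$. If
\[
m\le\frac{\varepsilon\tau\,rd\ln d}{10\ln\big(28/(\varepsilon\tau\phi)\big)},
\]
then $\Gamma\ge1-\varepsilon$ with probability at least $1-2e^{-\sqrt d/\ln d}$.

(b) If $m\le\frac12|G|\ln|G|$, then $L_-=0$ and $\Gamma=1$ with probability at least $1-2e^{-\sqrt{|G|}/2}$.
\end{theorem}

\begin{theorem}[Upper bound]\label{T:upper}
Let $\rho$ have rank $r$ and $M\ge C$, and suppose $q=2rd/m<1$. With probability at least $1-2/d$,
\[
L_-\ge(1-\sqrt q)^2-C2^{-cM}(1+q\ln d),\qquad
L_+\le(1+\sqrt q)^2+C2^{-cM}+\frac{Cq\ln d}{M}.
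\]
\end{theorem}

These theorems are proved in Sections~\ref{S:pl} and~\ref{S:pu}. We first draw their consequences.

\begin{proof}[Proof of Theorem~\ref{T:simple}]
Apply Theorem~\ref{T:lower}(a) with $\varepsilon=(1-\bar\gamma)/2$. The choice $\tau=1$ gives $\phi=2^{-\nu}$ and the first lower bound. The choice $\tau=\xi/2$ gives the second, because $\xi\le\tau+\phi$ forces $\phi\ge\xi/2$.

Now let $m\ge C_1rd\ln d/(1+M)$, with $C_1$ large in terms of $\bar\gamma$. Since $M\le n$, both $q$ and $q\ln d/(1+M)$ are $O(1/C_1)$. If $M$ exceeds a constant depending on $\bar\gamma$, Theorem~\ref{T:upper} gives $1-\bar\gamma\le L_-\le L_+\le1+\bar\gamma$, and so $\Gamma\le\bar\gamma$. For smaller $M$, note from Eq.~\eqref{norm} that the Hessian is a sum of independent positive operators of norm at most $q$, and that its mean is the identity. By the matrix Chernoff bound \cite{Tropp}, the same inequalities then fail with probability at most $4rd\,e^{-\bar\gamma^2/(3q)}\le2/d$.
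\end{proof}

\begin{remark}
Use this upper bound with $\bar\gamma/2$ in place of $\bar\gamma$, and apply Lemma~\ref{L:local}. With probability $0.99-2/d$ we obtain $\|X_k-\rho\|_F\le C\bar\gamma^k\|X_0-\rho\|_F+C\sqrt r\lambda$, provided that $\|X_0-\rho\|_F+\sqrt r\lambda\le c\sigma_r/\log^3d$. Here $c,C$ depend only on $\bar\gamma$. The error term thus has the same order as in \cite{HKYCH}.
\end{remark}

\begin{remark}
Theorem~\ref{T:lower} concerns the worst starting point near $\rho$. It does not assert that the trajectory from the spectral initializer $\mathcal H_r(\A^\dagger(y))$ is slow. With exact data and a symmetric state, that trajectory may avoid the bad directions.
\end{remark}

\begin{corollary}\label{C:count}
There is an absolute $C_0$ such that the following holds for each $\varepsilon\in(0,1)$ and all large $n$. If $M\ge C_0\log_2n$ and $m\ge(2+\varepsilon)rd$, then with probability at least $1-2/d$,
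\[
L_-\ge c\varepsilon^2,\qquad L_+\le Cn/M,\qquad\Gamma\le1-c\varepsilon^2M/n .
\]
\end{corollary}

\begin{proof}
For large $C_0$, the term $2^{-cM}\ln d$ in Theorem~\ref{T:upper} tends to zero. Also $(1-\sqrt q)^2\ge c\varepsilon^2$ and $M\le n$. Now apply Lemma~\ref{L:local}.
\end{proof}

The constant $2$ is optimal. The hypothesis forces $r=o(d)$, and $\Gamma=1$ whenever $m<2rd-r^2$.

\begin{corollary}\label{C:global}
Take $C_0\ge13$ in Corollary~\ref{C:count}, and let $n$ be large. There is an algorithm that uses the exact expectation values of $O(d\log\log d)$ independent uniform Pauli observables and has the following guarantee. For each fixed pure state with $M\ge C_0\log_2n$, with probability at least $0.9$, it reaches every Frobenius accuracy $\varepsilon\in(0,1)$ within $O(\log n+(n/M)\ln(1/\varepsilon))$ gradient steps.
\end{corollary}

\begin{proof}
The algorithm has three stages, which use independent samples.

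\emph{Spectral initialization.} Take $\alpha d$ observables, where $\alpha$ is a large constant, and put $Y=\A^\dagger(y)=\alpha^{-1}\sum_i\Tr(S_i\rho)S_i$. Call a label heavy if $p(a)>n^{-6}$. There are at most $d\xi n^{12}\le d/n$ heavy labels, so with probability $1-o(1)$ none is sampled. The part of $\rho$ spanned by the heavy observables has squared Frobenius norm at most $\xi n^6=o(1)$.

Let $J$ be the centered version of $Y$ with the heavy terms omitted. For a sum $J$ of independent centered Hermitian matrices of norm at most $R$, \cite[Section 2.3]{BvH} gives
\[
\E\|J\|\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\ln^{3/4}d+R^{1/3}\sigma^{2/3}\ln^{2/3}d+R\ln d\big),
\]
where $\sigma^2=\|\E J^2\|$ and $v^2=\sup_{\|B\|_F\le1}\E|\Tr(JB)|^2$. Here $\sigma^2\le1/\alpha$, $v^2\le n^{-6}/\alpha$ and $R\le2n^{-3}/\alpha$. Hence $\E\|J\|\le2/\sqrt\alpha+o(1)$. Since $\|\mathcal H_1(Y)-\rho\|_F\le2\sqrt2\,\|Y-\rho\|$, the error of $\mathcal H_1(Y)$ is at most $1/80$ with probability $0.98$.

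\emph{Steps on fresh batches.} As in the golfing scheme \cite{Gross}, each of the next steps uses new samples. Given $X$, take $128d$ observables and move to $\mathcal H_1(\widetilde X)$, where $\widetilde X=X+\mathcal P_{T_X}\A^\dagger\A(\rho-X)$. Suppose $u=\|X-\rho\|_F\le1/8$. The mean of $\widetilde X$ is $\mathcal P_{T_X}\rho$, which is within $u^2$ of $\rho$ by Eq.~\eqref{angle}. Its variance is at most $2u^2/128$ by Eq.~\eqref{norm}. The new error $u'\le2\|\widetilde X-\rho\|_F$ therefore satisfies $\E u'^2\le4(u^4+u^2/64)\le u^2/8$.

By optional stopping, the error ever exceeds $1/8$ with probability at most $0.01$. By Markov's inequality, after $O(\log n)$ steps it is at most $n^{-5}$, except with further probability $o(1)$.

\emph{RGD.} Run RGD on one last batch of $8d$ observables. With probability $0.99-o(1)$ we have $L_-\ge c$, $L_+\le Cn/M$ and $K\le Cn^6$. Lemma~\ref{L:local} with $\gamma=(1+\Gamma)/2$ then applies to every initial error below $cn^{-9/2}$, and it gives the stated number of steps.
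\end{proof}

\subsection{The proof of Theorem~\ref{T:lower}}\label{S:pl}

\begin{proof}
(a) Put $\alpha=m/(rd)$. If $\alpha<1$, then $m<\dim T$ and $\Gamma=1$. So assume $\alpha\ge1$. Since $\tau\phi\le1$, the hypothesis then forces $\tau\ge2/\ln d$.

\emph{Test directions.} For a label $b$, let $B=W_bP$. The matrices $V=B+B^\dagger$ and $V'=iB-iB^\dagger$ lie in $T$ and satisfy
\[
\|V\|_F^2+\|V'\|_F^2=4r,\qquad \Tr(W_aV)^2+\Tr(W_aV')^2=4r^2p(a+b).
\]
Consequently
\begin{equation}\label{load}
L_+\ge\frac1\alpha\max_b\sum_{i=1}^mp(a_i+b).
\end{equation}

\emph{Disjoint bins.} Let $U=\{a:p(a)\ge\tau\}$, so that $1\le|U|\le d/(r\tau)$. As long as at most half of all labels have been used, averaging over $b$ gives a translate $b+U$ with at least $|U|/2$ unused labels. Take these labels as a new bin. This produces at least $d^2/(2|U|)\ge d/\ln d$ disjoint bins.

\emph{An overloaded bin.} Put $j=\lceil4\alpha/(\varepsilon\tau)\rceil\le5\alpha/(\varepsilon\tau)$. With a Poisson number of samples, the bin counts are independent Poisson variables. Their means are at least $\mu=\alpha\phi/2$, and $\mu\le j$. Each count is at least $j$ with probability at least
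\[
e^{-\mu}\frac{\mu^j}{j!}\ge\Big(\frac{\mu}{ej}\Big)^j\ge\exp\Big(-\frac{5\alpha}{\varepsilon\tau}\ln\frac{28}{\varepsilon\tau\phi}\Big)\ge d^{-1/2}.
\]
By Poissonization, some bin contains $j$ of the $m$ samples, except with probability $2e^{-\sqrt d/\ln d}$. Then Eq.~\eqref{load} gives $L_+\ge j\tau/\alpha\ge4/\varepsilon$. Since $L_-\le2$, we conclude that $\Gamma\ge1-2L_-/L_+\ge1-\varepsilon$.

(b) We have $g\in G$ exactly when $W_gP=\pm P$, so $G$ is a group. The signs with which $W_a$ commutes with the $W_g$ form a character $\chi_a$ of $G$. For uniform $a$, this character is uniform. With a Poisson number of samples, the $|G|-1$ nontrivial characters are missed independently, each with probability $e^{-m/|G|}\ge|G|^{-1/2}$. By Poissonization, some $\chi_b\ne1$ is missed with the stated probability.

Each $S_iW_b$ then anticommutes with some $W_g$, so $PS_iW_bP=0$. For the same reason $PW_bP=0$. Thus $W_bP+PW_b$ is a nonzero element of $T$ in the kernel of $\A$.
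\end{proof}

\subsection{The proof of Theorem~\ref{T:upper}}\label{S:pu}

\begin{proof}
\emph{From entropy to fourth moments.} Consider the unit vectors $F_a=W_aP/\sqrt r$ in the complex space $\{B:B=BP\}$. For a unit vector $B$ of this space, put $f(a)=\langle F_a,B\rangle=\Tr(W_aB)/\sqrt r$. For uniform $a$ and any $b$,
\[
rd\,\E|f(a)|^2=1,\qquad rd\,\E|\langle F_a,F_b\rangle|^4=\xi .
\]
Let $\Theta=rd\,\E|f|^4=\langle rd\,\E[|f|^2fF_a],B\rangle$. By Cauchy--Schwarz,
\[
\Theta^2\le(rd)^2\,\E_{a,b}\,|f(a)|^3|f(b)|^3|\langle F_a,F_b\rangle|\le\Theta^{3/4}\xi^{1/4}\cdot\Theta^{1/2}.
\]
The last step uses H\"older's inequality in $a$ and then $rd\,\E|f|^3\le\Theta^{1/2}$. Hence $\Theta\le\xi^{1/3}$.

\emph{An isotropic unit vector.} Let $T'$ be the space of Hermitian $Y$ with $Y=PYP$. The external direct sum $T\oplus T'$ has real dimension $D=2rd$. With an independent random sign, put
\[
x=(2r)^{-1/2}\big(\mathcal P_T(W_a),\ \pm PW_aP\big).
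\]
This is a unit vector by Eq.~\eqref{norm}. For a unit vector $v=(V,V')$ we have $\langle x,v\rangle=\Tr(W_aY)/\sqrt{2r}$, where $Y=V\pm V'\in T$. Therefore $\E\langle x,v\rangle^2=1/D$.

Write $Y=B+B^\dagger$ with $B=YP-PYP/2$. Then $B=BP$ and $\|B\|_F^2\le\|Y\|_F^2/2\le1$. Since $|\langle x,v\rangle|\le\sqrt2\,|\langle F_a,B\rangle|$, we obtain $D\,\E\langle x,v\rangle^4\le8\xi^{1/3}$.

The compression of $q\sum_ix_ix_i^\top$ to $T$ is $\mathcal P_T\A^\dagger\A\mathcal P_T$. Lemma~\ref{L:rm} with $\eta=8\cdot2^{-M/3}$ now proves the theorem, because $2d\le D\le2d^2$.
\end{proof}

\section{Examples}\label{S:ex}

\emph{Stabilizer states.} The Hadamard and GHZ states have $M=0$, so $m^*=\Theta(d\ln d)$. The same order holds for every pure state whose fidelity $F$ with some stabilizer state is bounded below. Indeed, $F$ is the average of $d$ signed Pauli expectation values, so $\xi\ge F^4$.

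\emph{Adding $T$ gates.} Let
\[
\psi_t=\Big(\frac{|0\rangle+e^{i\pi/4}|1\rangle}{\sqrt2}\Big)^{\otimes t}\otimes\Big(\frac{|0\rangle+|1\rangle}{\sqrt2}\Big)^{\otimes(n-t)} .
\]
Here $\nu=t$ and $M=t\log_2(4/3)$, so $m^*=\Theta(d\ln d/(1+t))$. Now fix $\alpha>2$ and take $m=\lceil\alpha d\rceil$. Theorem~\ref{T:lower} and Corollary~\ref{C:count} give three regimes, each with probability tending to one.
\begin{center}
\begin{tabular}{ll}
\hline
Number of $T$ gates & Local behavior of RGD\\
\hline
$\log_2n-t\to\infty$ & singular Hessian and $\Gamma=1$\\
$C\log n\le t=o(n)$ & $L_-$ bounded below, but $\Gamma\to1$\\
$t=\Omega(n)$ & $\Gamma$ bounded away from $1$\\
\hline
\end{tabular}
\end{center}

\emph{Nearby and mixed states.} The lower bound does not require exact symmetry. A pure state with fidelity at least $3/4$ to $\psi_t$ has $p\ge1/4$ on the stabilizer group of $\psi_t$. By Theorem~\ref{T:lower}(a), it too has $m^*=\Omega(d\ln d/(1+t))$. Tensoring $\psi_t$ with any full rank state on further qubits leaves $M$ and $\nu$ unchanged. This gives mixed states of arbitrary condition number with $m^*=\Theta(rd\ln d/(1+t))$.

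\section{Conclusion}\label{S:con}

A constant local contracting factor that holds for each fixed state costs order $rd\log d$ Pauli observables. This order can be lowered exactly when the stabilizer entropy of the support diverges. The guaranteed saving is a factor of order $1+M$, and the states $\psi_t$ show that no larger saving follows from $M$ alone.

Two questions remain open. The bounds in Theorem~\ref{T:simple} differ when $1\ll M\ll\nu$, so we have not determined $m^*$ for every state. We also do not know whether the unmodified algorithm of \cite{HKYCH}, with one batch and the spectral initializer, recovers $\psi_n$ from $O(d)$ observables. Our constants are not optimized and say little about small systems.

\appendix
\section{Appendix}

\subsection{The proof of Lemma~\ref{L:local}}

\begin{proof}
Put $\Gamma_0=(L_+-L_-)/(L_++L_-)$. We first prove the quantitative statement with $\Gamma_0$ in place of $\Gamma$. Assume $L_->0$, and write
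\[
|Y|=\|\A(Y)\|_2/\sqrt{L_-},\qquad Q=\sqrt{K/L_-}\ge1,\qquad\omega=\sqrt r\lambda/L_- .
\]
Then $|Y|\le Q\|Y\|_F$ when $Y$ has rank at most $2r$.

\emph{Nearby tangent spaces.} Let $X$ be Hermitian of rank $r$, and put $u=\|X-\rho\|_F$ and $N=P_X^\perp\rho P_X^\perp$. The projections $P$ and $P_X$ have equal rank, and $P_X^\perp\rho=P_X^\perp(\rho-X)P$. Hence
\begin{equation}\label{angle}
\|P^\perp P_X\|=\|P_X^\perp P\|\le u/\sigma_r,\qquad\|N\|_F\le u^2/\sigma_r .
\end{equation}
Put $e=|X-\rho|$ and $\tau=Qu/\sigma_r$. Suppose that $Q(u+e+\omega)/\sigma_r$ is below a small constant. For $Y\in T_X$, Eq.~\eqref{angle} gives $\|P^\perp YP^\perp\|_F\le2(u/\sigma_r)\|Y\|_F$, and so
\begin{equation}\label{near}
(1-4\tau)\|Y\|_F\le|Y|\le(1+2\tau)\sqrt{L_+/L_-}\,\|Y\|_F .
\end{equation}
Since $X-\rho+N\in T_X$ and $|N|\le\tau u$, it follows that $u/2\le e\le2\sqrt{L_+/L_-}\,u$.

\emph{The gradient step.} Let $Y_*$ minimize $\|y-\A(Y)\|_2$ over $T_X$, and let $\Pi$ project onto $\A(T_X)$. Then $\A(Y_*-\rho)=\Pi z-(I-\Pi)\A(N)$. As $\|\mathcal P_{T_X}\A^\dagger(z)\|_F\le\sqrt{2r}\lambda$, Eq.~\eqref{near} gives $|Y_*-\rho|\le\tau u+2\omega$.

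The matrix $\widetilde X$ before truncation is one steepest descent step, with exact line search, for this quadratic problem. The Kantorovich inequality and Eq.~\eqref{near} give $|\widetilde X-Y_*|\le\min\{1,\Gamma_0+C\tau\}|X-Y_*|$. Therefore
\[
|\widetilde X-\rho|\le(\Gamma_0+C\tau)e+4\omega,\qquad\|\widetilde X-X\|_F\le C(e+\omega).
\]

\emph{The truncation.} Relative to $P_X$, write $\widetilde X=\left(\begin{smallmatrix}A&B^\dagger\\B&0\end{smallmatrix}\right)$. Here $\|A^{-1}\|\le2/\sigma_r$ and $\|B\|_F\le\|\widetilde X-X\|_F$. Replacing the zero block by $BA^{-1}B^\dagger$ gives a matrix of rank $r$. Hence $X'=\mathcal H_r(\widetilde X)$ satisfies $\|X'-\widetilde X\|_F\le C(e+\omega)^2/\sigma_r$. We obtain
\[
\|X'-\rho\|_F\le C(e+\omega),\qquad|X'-\rho|\le\big(\Gamma_0+CQ(e+\omega)/\sigma_r\big)e+5\omega .
\]
Under the hypothesis on $B_0$, induction shows that the smallness condition persists and that $|X_k-\rho|\le\gamma^k|X_0-\rho|+5\omega/(1-\gamma)\le5B_k$. Thus $\|X_k-\rho\|_F\le10B_k$, and $\Gamma\le\Gamma_0$.

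\emph{The converse.} Suppose $0<L_-<L_+$, and let $V_\pm\in T$ be unit eigenvectors for $L_\pm$. Steepest descent for $\|\A(\Delta)\|_2^2$ on $T$ has the trajectory
\[
\Delta_k=\Gamma_0^k\big(V_-/L_-+(-1)^kV_+/L_+\big).
\]
Take $z=0$ and $X_0=\mathcal H_r(\rho+s\Delta_0)$. As $s\to0$, tangent projections and step sizes differ from those of this trajectory by $O(s)$, and truncation contributes $O(s^2)$. So $X_k=\rho+s\Delta_k+O(s^2)$ for each fixed $k$. Any $\gamma$ allowed in Definition~\ref{def} therefore satisfies $\Gamma_0^k\le C'\gamma^k$ for all $k$, whence $\Gamma\ge\Gamma_0$.

If $L_-=0$, take $X_0=\mathcal H_r(\rho+sV_-)$ and $z=\A(X_0-\rho)$. Then $X_0$ is a fixed point with error of order $s$, while $\lambda=O(s^2)$. No $\gamma$ is allowed, and $\Gamma=1$.
\end{proof}

\subsection{The proof of Lemma~\ref{L:rm}}

\begin{proof}
Put $\delta=\epsilon^8$, so that $\eta=\delta^{32}$. We take $\eta_0$ as small as needed. The moment condition extends to complex $v$ by Minkowski's inequality. Both extreme eigenvalues increase when a sample is added. By Poissonization, it suffices to prove each bound with failure probability $1/D$ when $H$ has a Poisson$(m)$ number of terms.

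Let $x,w$ be copies of the random vector, independent of each other and of $H$. Put $H^w=H+qww^\top$ and $\nabla_wF=F(H^w)-F(H)$. We use the Mecke equation and the covariance identity for Poisson processes \cite[Chapters 4 and 20]{LP}:
\begin{equation}\label{poisson}
\E[HF(H)]=D\,\E[ww^\top F(H^w)],\qquad
\operatorname{Cov}(F_1,F_2)=m\,\E[\nabla_wF_1(\widetilde H)\,\nabla_wF_2(H)].
\end{equation}
Here $\widetilde H$ is a partial resampling of $H$ with the same law, and $(H,\widetilde H)$ is independent of $x,w$. In particular $\operatorname{Var}F\le m\,\E|\nabla_wF|^2$. All functions below grow at most exponentially in the number of samples, so they have all moments.

\medskip\noindent\emph{Step 1: the spectral measure at a fixed vector.}
Let $\pi$ be the Marchenko--Pastur law of ratio $q$ and mean one. Its support is $\mathcal J=[E_-,E_+]\subset[0,4]$, where $E_\pm=(1\pm\sqrt q)^2$. Its Stieltjes transform $g(\zeta)=\int(s-\zeta)^{-1}\pi(ds)$ solves
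\begin{equation}\label{mp}
\frac1g=\frac1{1+qg}-\zeta .
\end{equation}
Let $\operatorname{Re}\zeta\in[-1,5]$ and $\im\zeta\ge\delta$. Put $R=(H-\zeta)^{-1}$, and $g_v=v^\top Rv$ for real unit $v$. The Stieltjes transform $f$ of any probability measure has $\im(1/f)\le-\delta$. Hence $|f|$ and $|f/(1+qf)|$ are at most $1/\delta$, and $|1+qf|^{-1}\le2/\delta$.

The Sherman--Morrison formula gives $|\nabla_wg_v|\le2q\delta^{-1}|w^\top Rv|^2$. For fixed $H$, it follows that
\begin{equation}\label{infl}
D\,\E_w|\nabla_wg_v|^2\le4q^2\delta^{26}\ \text{ for each }v,\qquad
D\,\E_x|\nabla_wg_x|^2\le4q^2\delta^{26}\ \text{ for each }w .
\end{equation}
Thus $\operatorname{Var}g_v\le4\delta^{26}$.

Put $\bar R=\E R$ and $\bar g_w=w^\top\bar Rw$. By Eq.~\eqref{poisson}, $I+\zeta\bar R=D\,\E[ww^\top R/(1+qg_w)]$. By Cauchy--Schwarz and isotropy, replacing $g_w$ by $\bar g_w$ changes the right side by at most $4\delta^{-2}\cdot2\delta^{13}\cdot\delta^{-1}$ in operator norm. Combining this with Eq.~\eqref{mp}, we get
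\[
\bar R-gI=\frac{qg}{1+qg}\,D\,\E\Big[ww^\top\frac{\bar g_w-g}{1+q\bar g_w}\Big]\bar R+O(\delta^9).
\]
Let $\Lambda=\|\bar R-gI\|$. Since $\|D\,\E[ww^\top\varphi(w)]\|\le\sup|\varphi|$ for scalar functions $\varphi$,
\[
\Lambda\le q\Big|\frac g{1+qg}\Big|^2\Lambda+C\delta^{-4}\Lambda^2+C\delta^9 .
\]
The imaginary part of Eq.~\eqref{mp} gives
\[
1-q\Big|\frac g{1+qg}\Big|^2=\frac{|g|^2\im\zeta}{\im g}\ge\im\zeta\,\im g\ge\frac{\delta^2}{26}.
\]
So $\Lambda\le C_1\delta^{-6}\Lambda^2+C_1\delta^7$ for an absolute $C_1$. For small $\delta$ this excludes the value $\Lambda=2C_1\delta^7$. Since $\Lambda$ is continuous and tends to zero as $\im\zeta\to\infty$, it stays below that value. Therefore, for every unit $v$,
\begin{equation}\label{Phi}
\E\Phi_v\le C\delta^7,\qquad\text{where}\quad\Phi_v=\int_{-1}^5|g_v(s+i\delta)-g(s+i\delta)|\,ds .
\end{equation}
The bounds in Eq.~\eqref{infl} also hold for $\Phi$, with a larger constant.

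\medskip\noindent\emph{Step 2: the exponential tilt.}
Let $\beta\ne0$ and $\theta=q|\beta|\le1/\epsilon$. From now on, $\pm$ is the sign of $\beta$. Put
\[
h_v=v^\top e^{\beta H}v,\qquad h_v^w=v^\top e^{\beta H^w}v,\qquad Z(\beta)=D^{-1}\E\Tr e^{\beta H}.
\]
Then $Z=\E h_x$, and $Z'=\E h_x^x$ by Eq.~\eqref{poisson}.

We use the kernel $k(s)=q\tanh(|\beta|s/2)/s$, which also appears in Hastings' quantum belief propagation \cite{Hastings}. It satisfies $0<k(s)\le\min\{\theta/2,q/|s|\}$. The partial fraction expansion of $\tanh(u)/u$ is a positive combination of functions $1/(u^2+a^2)$. Hence $k(s)=\frac\theta2\E_te^{its}$ for some real random variable $t$.

Let $(s_i,u_i)$ and $(s_j',u_j')$ be orthonormal eigenpairs of $H$ and $H^w$. They satisfy $(s_j'-s_i)\langle u_j',u_i\rangle=q\langle u_j',w\rangle\langle w,u_i\rangle$. Together with $e^a-e^b=(e^a+e^b)\tanh\frac{a-b}2$, this yields
\begin{equation}\label{rankone}
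\pm(h_x^w-h_x)=\sum_{i,j}\big(e^{\beta s_j'}+e^{\beta s_i}\big)k(s_j'-s_i)\,\langle x,u_j'\rangle\langle u_j',w\rangle\langle w,u_i\rangle\langle u_i,x\rangle .
\end{equation}
Insert the Fourier representation of $k$. Then use $|x^\top e^{(\beta+it)H}w|\le\sqrt{h_xh_w}$ and the same bound for $H^w$. After dividing by $\sqrt{h_x^w}+\sqrt{h_x}$, we obtain
\[
\Delta:=\big|\sqrt{h_x^w}-\sqrt{h_x}\big|\le\frac\theta2\,\E_t\Big[\sqrt{h_w^w}\,|x^\top e^{itH}w|+\sqrt{h_w}\,|x^\top e^{itH^w}w|\Big].
\]
Averaging over $x$ with $H$ and $w$ fixed gives
\[
D\,\E_x\Delta^2\le\theta^2(h_w+h_w^w),\qquad D\,\E_x\Delta^4\le\eta\theta^4(h_w+h_w^w)^2 .
\]
Since $|\nabla_wh_x|\le2\sqrt{h_x}\Delta+\Delta^2$, the covariance identity gives
\[
\E_x\operatorname{Cov}(\Phi_x,h_x)\le m\,\E\Big[|\nabla_w\Phi_x(\widetilde H)|\big(2\sqrt{h_x}\Delta+\Delta^2\big)\Big].
\]
For the first term, apply Cauchy--Schwarz and average $|\nabla_w\Phi_x(\widetilde H)|^2h_x$ over $w$ using Eq.~\eqref{infl}. As $mq=D$, the result is at most $C\theta\delta^{13}(Z+Z')$. For the second term, apply Cauchy--Schwarz in $x$ alone, with the second bound in Eq.~\eqref{infl}. The result is at most $C\theta^2\delta^{29}(Z+Z')$.

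With Eq.~\eqref{Phi}, this proves $\E[\Phi_xh_x]\le C\delta^7(Z+Z')$. Hence
\begin{equation}\label{bad}
\E\big[h_x\mathbf 1\{\Phi_x>\delta^3\}\big]\le C\delta^4(Z+Z').
\end{equation}

\medskip\noindent\emph{Step 3: adding one typical sample.}
Suppose $\Phi_x\le\delta^3$. Write $E=E_\pm$ and $E^*=E\pm2\epsilon$. Let $\mu$ and $\mu'$ be the spectral measures of $H$ and $H^x$ at $x$. The Stieltjes transform of $\mu'$ is $g_x/(1+qg_x)$. That of $\pi'(ds)=s\,\pi(ds)$ is $1+\zeta g=g/(1+qg)$. On the segment in Eq.~\eqref{Phi}, the $L^1$ distance between these two transforms is at most $4\delta^{-2}\Phi_x\le4\delta$.

Consider the test function
\[
F(s)=\min\Big\{\frac1\epsilon,\ \frac q{\epsilon+|s-E|}+\frac{2\operatorname{dist}(s,\mathcal J)}{\epsilon^2}\Big\}.
\]
The function $F-1/\epsilon$ is supported in $[-1,5]$, bounded by $1/\epsilon$, and $3\epsilon^{-2}$-Lipschitz. Convolution with the Cauchy density of width $\delta$ changes it by at most $C\epsilon^{-2}\sqrt\delta=C\epsilon^2$. After this smoothing, its integrals against two probability measures differ by at most $1/\epsilon$ times the $L^1$ distance of their transforms on the segment.

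At the edge, Eq.~\eqref{mp} gives $qg(E)=\mp\sqrt q/(1\pm\sqrt q)$. Since $F(s)\le q/|s-E|$ on $\mathcal J$, we conclude that
\begin{equation}\label{test}
\int F\,d\mu\le\frac{\sqrt q}{1\pm\sqrt q}+C\epsilon^2,\qquad\int F\,d\mu'\le\sqrt q+C\epsilon^2 .
\end{equation}

Taking $w=x$ in Eq.~\eqref{rankone} gives
\[
\pm(h_x^x-h_x)=\int e^{\beta s}(k*\mu)(s)\,\mu'(ds)+\int e^{\beta s}(k*\mu')(s)\,\mu(ds).
\]
If $\pm(s-E^*)\ge0$, then $k(s-s')\le F(s')$ for all $s'$. Indeed, $F(s')=1/\epsilon$ when $\operatorname{dist}(s',\mathcal J)\ge\epsilon/2$, and otherwise $|s-s'|\ge\epsilon+|s'-E|$. So for these $s$, Eq.~\eqref{test} bounds the two convolutions. For all other $s$ we use $e^{\beta s}\le e^{\beta E^*}$ and $k\le1/(2\epsilon)$. Thus
\[
\pm(h_x^x-h_x)\le\Big(\frac{\sqrt q}{1\pm\sqrt q}+C\epsilon^2\Big)h_x^x+(\sqrt q+C\epsilon^2)h_x+\epsilon^{-1}e^{\beta E^*}.
\]
Multiplying by $1\pm\sqrt q\in(0,2)$ and rearranging, we get
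\begin{equation}\label{good}
\pm(h_x^x-Eh_x)\le C\epsilon^2(h_x+h_x^x)+2\epsilon^{-1}e^{\beta E^*}.
\end{equation}

\medskip\noindent\emph{Step 4: a differential inequality.}
It remains to bound the left side of Eq.~\eqref{good} when $\Phi_x>\delta^3$. For $\beta<0$, it is at most $h_x$. For $\beta>0$, it is at most $h_x^x\le e^\theta h_x$. To see the last inequality, expand $e^{\beta H+\theta xx^\top}$ in its Dyson series. The $j$th term contributes $\theta^j/j!$ times an average of products $\prod_{i=0}^jx^\top e^{t_i\beta H}x$, where $t_i\ge0$ and $\sum_it_i=1$. By Jensen's inequality, each product is at most $h_x$.

For $\beta>0$ we now impose $\theta\le3\ln(1/\delta)$, which is less than $1/\epsilon$. Then Eqs.~\eqref{bad} and~\eqref{good} give, for both signs,
\[
\pm(Z'-EZ)\le C\epsilon^2(Z+Z')+2\epsilon^{-1}e^{\beta E^*}.
\]
Writing $Z+Z'=(1+E)Z+(Z'-EZ)$ and absorbing the last term, we obtain $\pm(Z'-EZ)\le\epsilon Z+3\epsilon^{-1}e^{\beta E^*}$. So $Y=e^{-\beta E^*}Z$ satisfies
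\[
\frac{dY}{d|\beta|}\le-\epsilon Y+\frac3\epsilon,\qquad Y(0)=1 .
\]
It follows that $Y\le3\epsilon^{-2}\le1/\eta\le D$. The last inequality holds because $\E\langle x,v\rangle^4\ge D^{-2}$.

By Markov's inequality, $H$ has an eigenvalue $s$ with $\pm(s-E^*)\ge3\ln D/|\beta|$ with probability at most $DY\cdot D^{-3}\le1/D$. Take $\theta=1/\epsilon$ for the lower edge and $\theta=\frac3{32}\ln(1/\eta)$ for the upper edge. These choices give the two bounds of the lemma.
\end{proof}

\end{document}
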